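# What Do Lookahead and Coordination Buy a Poisoning Adversary?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many more samples a learner needs when its poisoning adversary is given more power. In Valiant's malicious noise model, the adversary chooses each poisoned point knowing only the past. In the nasty noise, or strong contamination, model it sees the whole dataset first. The best general reduction between online and fully adaptive adversaries turns $n$ samples into $O(n^4\log^2|\mathcal X|)$, where $\mathcal X$ is the domain. We prove that for estimation and testing, with any fixed gap between the two budgets, the worst-case answer is $\Theta(n\log|\mathcal X|)$. More strongly, the adaptive sample complexity is $O(M+\log n)$ whenever a learner with $M$ bits of memory tolerates malicious noise. This turns sample lower bounds into memory lower bounds. We also compare Huber's i.i.d. contamination with an adversary who inserts a coordinated set of points without seeing the data. Here the answer is $\Theta(n\log n)$, and it is attained for every task by an efficient filter that duplicates points at random.

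## 1 Introduction

A guarantee against data poisoning depends on what the attacker knows and how it may act. The attacker may contaminate the data distribution [11], or insert a coordinated set of points without seeing the clean data [7]. It may corrupt a stream as it arrives [12, 15], or edit the dataset after reading all of it [6]. Learners are usually analyzed against only one of these adversaries, so it is important to know the cost of moving a guarantee to a stronger one.

Blanc, Lange, Malik and Tan [4] began the systematic study of this question. Blanc and Valiant [5] proved that the cost is at most polynomial. In particular, for insertion attacks, all four models are equivalent after replacing $n$ samples by $O(n^4\log^2|\mathcal X|)$. This leaves the true cost of each additional power undetermined. We determine it for two of them: *lookahead*, the ability to see future data, and *coordination*, the ability to insert points that are not i.i.d.

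Our first reduction has a parallel in the analysis of linear learners by Suya, Zhang, Tian and Evans [14]. They show that an optimal attack on a Gaussian mixture needs only two extreme points. For general distributions, they bound the damage using the budget and the *projected constraint size*, which is the range of a scalar score over the feasible points. We use extreme points to repair sampling error. An error that is a small fraction of a score's range can be cancelled by placing that fraction of poison at an extreme point. Sampling errors can then be paid for out of the poisoning budget, and they never accumulate.

**Contributions.** We prove matching upper and lower bounds for both powers. The table assumes constant failure probability and a fixed gap between the budgets.

| Given an $n$-sample learner against | Wanted: a learner against | Tasks | Previous bound (insertions) [5] | This paper |
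|---|---|---|---|---|
| malicious noise | fully adaptive attacks | estimation, testing | $O(n^4\log^2\lvert\mathcal X\rvert)$ | $\Theta(n\log\lvert\mathcal X\rvert)$ |
| Huber contamination | oblivious insertions | all | $O(n^4\log^2\lvert\mathcal X\rvert)$ | $\Theta(n\log n)$ |

The first reduction (Theorem 5.1) doubles the estimation error and loses nothing for testing. Some restriction on the task is necessary for it (Proposition 3.1). The second reduction (Theorem 5.4) uses the learner as a black box. Both lower bounds hold against all algorithms (Theorems 5.2 and 5.5). We also obtain a general memory lower bound for learning with malicious noise (Corollary 6.1).

**Related Work.** The reductions in [4, 5] run the learner on a random subsample. Unlike ours, they need no gap between the budgets. Those papers also prove an $\tilde\Omega(n\log|\mathcal X|)$ lower bound that is specific to subsampling. Canonne et al. [7] separate oblivious from adaptive contamination for Gaussian mean testing, and Lechner, Bie and Kamath [13] separate them for distribution learning on an infinite domain. Vallinayagam, Pensia and Jog [17] show that the models have comparable sample complexity for testing between two fixed distributions, after rescaling the budget. Blanc, Huang, Malkin and Servedio [3] compare malicious and nasty noise for computationally efficient learning of Boolean functions.

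Our proofs borrow three further ideas. Confusing two distributions by means of a measure that dominates both goes back to Huber's contamination model and to Kearns and Li [11, 12]. A union bound over all the queries a learner might reach appears in the statistical query result of [4]. Matching moments of Poisson mixtures is a standard way to prove lower bounds [16, 18], and here we use it to build an algorithm.

## 2 Preliminaries

Let $\mathcal X$ be a finite domain with $|\mathcal X|\ge2$, and let $\mu_c$ be the clean distribution. A point may include a label. We write $\mu(g)=\sum_x\mu(x)g(x)$, $|\mu|$ for the total mass of a measure, and $\mathbf 1_x$ for the unit mass at $x$. The empirical distribution of a multiset $S$ is $\hat\mu_S$.

An *estimation problem* consists of a set $\mathcal P$ of distributions, a pseudometric space $(\Theta,\rho)$ and a target $\theta:\mathcal P\to\Theta$. A learner is *$(\alpha,\beta)$-accurate* against a class of adversaries if its output $\hat\theta$ satisfies $\Pr[\rho(\hat\theta,\theta(\mu_c))>\alpha]\le\beta$ for every $\mu_c\in\mathcal P$ and every adversary in the class. Examples include parameter estimation, density estimation and classification under a known marginal. A *testing problem* has $\Theta=\{0,1\}$, and a learner *solves* it if it is $(0,1/3)$-accurate.

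**Threat Model.** As in [14], the budget $\epsilon$ is measured relative to the amount of clean data. Every adversary knows $\mu_c$ and the learner, and may be randomized.

1. A *Huber* adversary chooses a distribution $\mu_p$ and $\epsilon'\le\epsilon$. The learner receives $n$ i.i.d. points from $(\mu_c+\epsilon'\mu_p)/(1+\epsilon')$.
2. An *oblivious* adversary chooses a multiset $S_p$ with $|S_p|\le\epsilon m$, independently of $S_c\sim\mu_c^m$. The learner receives the combined multiset.
3. A *malicious* adversary acts on a stream of $n$ points. Each point is, independently with probability $1/(1+\epsilon)$, a fresh draw from $\mu_c$. Otherwise the adversary chooses it, knowing the past points and, as in [12], the learner's current state.
4. An *adaptive* adversary sees $S_c\sim\mu_c^m$ and makes at most $\epsilon m$ insertions and deletions in total. The learner receives the resulting multiset.

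The last model contains the finite-sample poisoning adversary of [14], which only inserts. It also contains nasty noise of rate $\epsilon/2$.

A *streaming learner* has finite state sets $Q_0=\{q_0\},Q_1,\dots,Q_n$. On reading a point in state $q\in Q_t$, it moves to a possibly random state in $Q_{t+1}$. Its output is a possibly random function of the final state. Its *size* is $Z=\sum_{t<n}|Q_t|$. A learner with $M$ bits of memory has $Z\le n2^M$. Every $n$-sample learner is a streaming learner with $Q_t=\mathcal X^t$ and $Z\le|\mathcal X|^n$. In that case, seeing the state just means seeing the past points.

## 3 A Task on Which Adaptivity Is Expensive

We first show that no near-linear reduction from malicious to adaptive noise can work for all tasks. The proof is in Appendix B.1.

**Proposition 3.1.** *Fix $\eta,\epsilon\in(0,1]$. For every large $n$, there is a task on a domain of size $O(n^4)$ that can be solved with probability $2/3$ from $n$ samples under malicious budget $\epsilon$, but needs $\Omega(\eta n^2)$ samples under adaptive budget $\eta$.*

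The task is to output a short list that contains a secret. Any two candidate secrets fit in one list, although many candidates together do not. Estimation behaves differently: if every two candidates have close targets, then any one of them is a good answer. Our reduction will therefore only need to reconcile two candidates at a time.

## 4 Defining Optimal Malicious Attacks

Fix an estimation problem, an accuracy $\alpha$, a streaming learner and a budget $\epsilon$. We first attach a scalar score to each state of the learner.

**Definition 4.1 (Attack Value and Score).** For $\mu\in\mathcal P$ and $q\in Q_n$, let $V^\mu_n(q)$ be the probability that the output from $q$ is farther than $\alpha$ from $\theta(\mu)$. For $t<n$ and $q\in Q_t$, let $q'$ be the state reached on reading $x$, and define
$$
g^\mu_{t,q}(x)=\mathbb E\,V^\mu_{t+1}(q'),\qquad
V^\mu_t(q)=\frac{\mu(g^\mu_{t,q})+\epsilon\max_x g^\mu_{t,q}(x)}{1+\epsilon}.
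$$

By backward induction, the adversary that always inserts a maximizer of the current score causes failure with probability exactly $V_0^\mu(q_0)$. Thus an $(\alpha,\beta)$-accurate learner has $V_0^\mu(q_0)\le\beta$ for all $\mu\in\mathcal P$.

**Definition 4.2 (Representative Dataset).** Let $\mathrm{Size}(g)=\max_xg(x)-\min_xg(x)$. For $s>0$, a dataset $S$ *$s$-represents* $\mu$ if
$$
\hat\mu_S(g^\mu_{t,q})\le\mu(g^\mu_{t,q})+\frac s2\,\mathrm{Size}(g^\mu_{t,q})
\qquad\text{for all }t<n,\ q\in Q_t.
$$

Here $\mathrm{Size}(g)$ is the projected constraint size of [14], with the score in place of a linear projection. The next lemma, proven in Appendix A.1, is the main step.

**Lemma 4.3 (Two-Point Padding).** *Let $0\le\eta<\epsilon$ and $s=\epsilon-\eta$. Suppose the learner is $(\alpha,\beta)$-accurate under malicious budget $\epsilon$, with $\beta<1/2$. If $S_b$ $s$-represents $\mu_b\in\mathcal P$ for $b=0,1$, and $\|\hat\mu_{S_0}-\hat\mu_{S_1}\|_1\le2\eta$, then $\rho(\theta(\mu_0),\theta(\mu_1))\le2\alpha$.*

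**Remark 4.4.** The proof runs the learner on a stream drawn from the two datasets, padded with one extreme point for each candidate. Bounding the sampling error step by step would call for accuracy about $1/n$ at each step. Padding cancels the error, so accuracy $s/2$ suffices however long the stream is.

## 5 Characterizing the Cost of Stronger Adversaries

### 5.1 Lookahead

**Theorem 5.1.** *Let $0\le\eta<\epsilon$ and $\delta\in(0,1)$. Suppose a streaming learner of size $Z$ is $(\alpha,\beta)$-accurate under malicious budget $\epsilon$, with $\beta<1/2$. Then for every*
$$
m\ge\frac{2\ln(Z/\delta)}{(\epsilon-\eta)^2},
$$
*there is an $m$-sample learner that is $(2\alpha,\delta)$-accurate under adaptive budget $\eta$. In particular, for any $n$-sample learner it suffices to take $m\ge2\big(n\ln|\mathcal X|+\ln(1/\delta)\big)/(\epsilon-\eta)^2$.*

**Theorem 5.2.** *Fix $0<\eta\le\epsilon<1$. For every large $n$ and every domain with $|\mathcal X|\ge n^2$, some testing problem can be solved from $n$ samples under malicious budget $\epsilon$, but needs $\Omega(n\log|\mathcal X|)$ samples under adaptive budget $\eta$. This holds even if the adaptive adversary only inserts points.*

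**Remark 5.3.** The proofs are in Appendices A.2 and B.2. The new learner outputs the target of any distribution that is represented by a dataset within $\eta m$ edits of its input. The relation between the budgets cannot be improved. Two distributions at total variation distance $\tau>\epsilon$ can be distinguished under malicious budget $\epsilon$ by counting the points in a set that witnesses the distance. If $\tau<\eta$, then Lemma B.1 shows that an adaptive adversary can confuse them for all large $m$.

### 5.2 Coordination

For regularized convex learners, Suya et al. connect finite-sample and distributional attacks by treating the poisoned set as a distribution [14, Theorem 4.3]. A general learner can tell the two apart, because i.i.d. draws from a small set contain repeats. We remove this difference by creating repeats on purpose.

**Theorem 5.4.** *Let $0\le\eta<\epsilon\le1$, $s=\epsilon-\eta$ and $\delta\in(0,1/2)$. For every $n$, there are an integer*
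$$
m=O\!\left(\Big(n+\frac{J}{s^2\delta}\Big)\Big(\frac Js+\frac1\delta\Big)\right),
\qquad J=O\Big(\log\frac{n}{s\delta}\Big),
$$
*and a randomized filter, depending only on $n,s,\delta$, with the following property. For every $\mu_c$ and every oblivious attack with budget $\eta$ on $m$ clean points, the filter's output is within total variation distance $\delta$ of the $n$ points produced by some Huber adversary with budget $\epsilon$. For fixed $s$ and $\delta$, we have $m=O(n\log n)$.*

**Theorem 5.5.** *Fix $0<\eta\le\epsilon<1$. For every large $n$, some testing problem can be solved from $n$ samples under Huber budget $\epsilon$, but needs $\Omega(n\log n)$ samples under oblivious budget $\eta$.*

**Remark 5.6.** The proofs are in Appendices A.3 and B.3. The filter replaces each point by a random number of copies, usually zero, and then subsamples. The number of copies follows a mixture of Poisson laws, which makes the poisoned points conditionally i.i.d. The mixture is chosen so that repeats among the clean points can be attributed to a small amount of extra contamination. Running a learner on the filtered data preserves its guarantee, for any task, at the cost of $\delta$ in failure probability. The proof does not use finiteness of $\mathcal X$.

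## 6 Implications for Memory-Bounded Learning

Without noise, a learner can often save memory by reading more data. Theorem 5.1 limits this trade-off under malicious noise. Taking $Z\le n2^M$ and $\delta=1/3$ gives the following.

**Corollary 6.1.** *Let $m^*$ be the least sample size of a $(2\alpha,1/3)$-accurate learner under adaptive budget $\eta<\epsilon$. Every learner that reads $n$ points, uses $M$ bits of memory and is $(\alpha,1/3)$-accurate under malicious budget $\epsilon$ satisfies*
$$
M\ln2+\ln(3n)\ \ge\ \tfrac12(\epsilon-\eta)^2(m^*-1).
$$

**Uniformity testing.** Consider deciding whether a distribution on $K$ symbols, with $K$ even, is uniform or at total variation distance at least $1/2$ from uniform. Without noise, $O(\log K)$ bits and $O(K)$ samples suffice. Indeed, two consecutive points agree with probability $1/K$ in the first case and at least $2/K$ in the second.

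Appendix B.4 shows that $m^*>\eta K/15$. Taking $\eta=\epsilon/2$, any fixed malicious budget forces $M+\log n=\Omega(K)$. So the memory requirement grows from logarithmic to linear, unless the stream is exponentially long. The adversary here sees the learner's state, as in white-box streaming [1], but it controls only a small random fraction of the stream.

## 7 Limitations

Our bounds are tight for fixed budgets, and we do not claim that their dependence on $\epsilon-\eta$ is optimal. The learner in Theorem 5.1 need not be computationally efficient. The cryptographic separation between malicious and nasty noise in [3] indicates that this is unavoidable in general. Finally, our two equivalences join Huber noise to oblivious insertions, and malicious noise to adaptive attacks. We do not determine the cost of passing from the first pair to the second.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.3

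The pointwise maximum of $\hat\mu_{S_0}$ and $\hat\mu_{S_1}$ has mass $1+\frac12\|\hat\mu_{S_0}-\hat\mu_{S_1}\|_1\le1+\eta$. Choose a measure $\omega$ of mass exactly $1+\eta$ that dominates both.

Run the learner on the following random stream. When it is in state $q\in Q_t$, let $x_b$ minimize $g^{\mu_b}_{t,q}$ for $b=0,1$, and draw the next point from
$$
\nu_{t,q}=\frac{\omega+\frac s2\mathbf 1_{x_0}+\frac s2\mathbf 1_{x_1}}{1+\epsilon}.
$$
This is a probability distribution because $\eta+s=\epsilon$.

Fix $b$ and write $g=g^{\mu_b}_{t,q}$. The measure $\omega-\hat\mu_{S_b}$ is nonnegative and has mass $\eta$. Using Definition 4.2 in the second line,
$$
\begin{aligned}
(1+\epsilon)\,\nu_{t,q}(g)
&\le\hat\mu_{S_b}(g)+\eta\max g+\tfrac s2\min g+\tfrac s2\max g\\
&\le\mu_b(g)+\tfrac s2(\max g-\min g)+\eta\max g+\tfrac s2\min g+\tfrac s2\max g\\
&=\mu_b(g)+\epsilon\max g\\
&=(1+\epsilon)\,V_t^{\mu_b}(q).
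\end{aligned}
$$
Thus, if $q_t$ denotes the state at time $t$, both $V_t^{\mu_0}(q_t)$ and $V_t^{\mu_1}(q_t)$ are supermartingales on this one stream. For each $b$, the output $\hat\theta$ satisfies
$$
\Pr[\rho(\hat\theta,\theta(\mu_b))>\alpha]=\mathbb E\,V_n^{\mu_b}(q_n)\le V_0^{\mu_b}(q_0)\le\beta<\tfrac12.
$$
With positive probability, $\hat\theta$ is therefore within $\alpha$ of both targets. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 5.1

Let $s=\epsilon-\eta$. On input $S'$, call $\mu\in\mathcal P$ a *candidate* if it is $s$-represented by some dataset of size $m$ within $\eta m$ insertions and deletions of $S'$. The new learner outputs $\theta(\mu)$ for any candidate $\mu$, and outputs an arbitrary value if there is none.

There are $Z$ scores $g^{\mu_c}_{t,q}$, and none depends on $S_c$. By Hoeffding's inequality [8], $S_c$ violates the condition in Definition 4.2 for a given score with probability at most $e^{-ms^2/2}$. Hence $S_c$ $s$-represents $\mu_c$ with probability at least $1-Ze^{-ms^2/2}\ge1-\delta$.

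On this event, $\mu_c$ is a candidate whatever the adversary does. Let $\mu$ be any candidate, with witness $S$. The datasets $S$ and $S_c$ are within $2\eta m$ edits, so $\|\hat\mu_S-\hat\mu_{S_c}\|_1\le2\eta$. Lemma 4.3 gives $\rho(\theta(\mu),\theta(\mu_c))\le2\alpha$. ∎

### A.3 Proof of Theorem 5.4

We first construct a signed mixture of Poisson laws that imitates a single copy of a point and has a small negative part. Write $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$.

**Lemma A.1.** *For every integer $J\ge2$ and $\kappa\in(0,1]$, there are finitely supported nonnegative measures $\sigma_+,\sigma_-$ on $(0,J/12]$ such that*

1. *$\int\lambda\,d\sigma_-\le\kappa$ and $\int\lambda\,d\sigma_+\le1+\kappa$;*
2. *$|\sigma_+|\le96J/\kappa$;*
3. *the numbers $a_k=\int P_k\,d\sigma_-$ and $b_k=\int P_k\,d\sigma_+$ satisfy $\sum_{k\ge1}\big|b_k-a_k-\mathbb I[k=1]\big|\le12\cdot2^{-J}$.*

*Proof.* Let $\Lambda=J/12$ and $u=\sqrt\kappa/(2J)\le1/4$. Let $\lambda_1,\dots,\lambda_J$ be the extremal points of the Chebyshev polynomial $T_{J-1}$ rescaled to $[u^2\Lambda,\Lambda]$. Let $\tau_j$ be the Lagrange weights for evaluation at zero, so that $\sum_j\tau_jp(\lambda_j)=p(0)$ for all polynomials $p$ of degree below $J$.

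Zero lies to the left of all the nodes, so the signs of the $\tau_j$ alternate. Applying the identity to the rescaled Chebyshev polynomial gives
$$
\sum_j|\tau_j|=T_{J-1}\!\Big(\frac{1+u^2}{1-u^2}\Big)=\cosh\big(2(J-1)\operatorname{artanh}u\big)\le\cosh(1.1\sqrt\kappa)\le1+\kappa.
$$
Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\sigma=\sum_j(\tau_j/\lambda_j)\mathbf 1_{\lambda_j}$. Since $\sum_j\tau_j=1$, item 1 follows. Item 2 follows from $|\sigma_+|\le2/(u^2\Lambda)=96J/\kappa$.

The moments $M_r=\int\lambda^r\,d\sigma$ satisfy $M_1=1$, $M_2=\dots=M_J=0$ and $|M_r|\le2\Lambda^{r-1}$. Expanding the exponential gives
$$
b_k-a_k=\sum_{r\ge k}(-1)^{r-k}\binom rk\frac{M_r}{r!}.
$$
Therefore the sum in item 3 is at most
$$
\sum_{r>J}\frac{2^r|M_r|}{r!}\le\frac2\Lambda\sum_{r>J}\Big(\frac{2e\Lambda}{r}\Big)^r\le\frac{24}J\,2^{-J}\le12\cdot2^{-J}.\qquad∎
$$

*Proof of Theorem 5.4.* Let $C$ be a large absolute constant, and set
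$$
\kappa=\frac s4,\quad J=\Big\lceil C\ln\frac{2n}{s\delta}\Big\rceil,\quad
\pi=\min\Big\{\frac{\kappa}{96J},\frac\delta{10}\Big\},\quad
m=\Big\lceil\frac1\pi\Big(2n+\frac{20J}{s^2\delta}\Big)\Big\rceil,\quad t=\pi m.
$$
For $C$ large enough, $12t\,2^{-J}\le\delta/5$. Item 2 of the lemma gives $\pi|\sigma_+|\le1$.

**The filter.** Independently for each input point, draw a weight $\lambda$ from $\pi\sigma_++(1-\pi|\sigma_+|)\mathbf 1_0$, and replace the point by $\mathrm{Poisson}(\lambda)$ copies. Return $n$ of the resulting points, chosen uniformly without replacement. If there are fewer than $n$, return a fixed dataset.

We use the standard superposition and marking properties of Poisson processes [10].

**Poisoned points.** Given $S_p$ and its weights, the copies of the poisoned points form a Poisson process with intensity $\Xi_p=\sum_{x\in S_p}\lambda_x\mathbf 1_x$. Item 1 gives $\mathbb E|\Xi_p|\le\eta(1+\kappa)t$. We may fix $S_p$, since it is independent of the clean points.

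**Clean points.** Each clean point produces a nonempty cluster with probability $\pi b$, where $b=\sum_{k\ge1}b_k\le\int\lambda\,d\sigma_+\le2$. The nonempty clusters, described by their location and size, are i.i.d. with law $\mu_c(x)b_k/b$.

The total variation distance between $\mathrm{Binomial}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ [2]. So, at a cost of $2\pi\le\delta/5$, we may replace the clusters by a Poisson process with intensity $t\mu_c(x)b_k$.

Two Poisson processes are within total variation distance equal to the $\ell_1$ distance between their intensities, as one sees by coupling their common part. By item 3, at a further cost of $\delta/5$, we may change the intensity to
$$
t\mu_c(x)\big(\mathbb I[k=1]+a_k\big).
$$
The first term gives a Poisson process of single points with intensity $t\mu_c$. The second term can be generated independently by drawing a Poisson process of pairs $(x,\lambda)$ with intensity $t\,\mu_c\otimes\sigma_-$, and emitting $\mathrm{Poisson}(\lambda)$ copies of each $x$. Given the pairs, these copies form a Poisson process with intensity $\Xi_c=\sum_{(x,\lambda)}\lambda\mathbf 1_x$. Item 1 gives $\mathbb E|\Xi_c|\le\kappa t$.

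**The Huber adversary.** Let $\Xi=\Xi_p+\Xi_c$. After the two replacements, and conditionally on $\Xi$, all the copies together form a Poisson process with intensity $t\mu_c+\Xi$. If it has at least $n$ points, the selected points are i.i.d. from
$$
\frac{\mu_c+\Xi/t}{1+|\Xi|/t}.
$$
Our Huber adversary samples $\Xi$ and uses this distribution if $|\Xi|\le\epsilon t$. Otherwise it does nothing.

It remains to bound two failure events. First, $\mathbb E|\Xi|\le(\eta+s/2)t\le t$. All weights are at most $J/12$, so $\mathrm{Var}|\Xi|\le Jt/12$. Chebyshev's inequality gives
$$
\Pr[|\Xi|>\epsilon t]\le\frac{J}{3s^2t}\le\frac\delta5.
$$
Second, since $t\ge2n$, the process has fewer than $n$ points with probability at most $4/t\le\delta/5$. The four errors sum to less than $\delta$. ∎

## B Proofs of the Lower Bounds

For multisets, $S_1\setminus S_0$ denotes the points that must be added to $S_0$ for it to contain $S_1$.

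**Lemma B.1.** *Let $\mu_0$ and $\mu_1$ be possibly random distributions from the two hypotheses of a testing problem. Suppose $S_0\sim\mu_0^m$ and $S_1\sim\mu_1^m$ can be coupled so that $|S_1\setminus S_0|\le\eta m$ with probability at least $0.9$. Then no $m$-sample learner solves the problem under adaptive insertions with budget $\eta$.*

*Proof.* Under hypothesis $b$, the adversary draws $S_{1-b}$ from its conditional law given $(\mu_b,S_b)$, and inserts $S_{1-b}\setminus S_b$ if the budget allows. The two differences have equal size, and the two completed datasets coincide. The learner's input laws under the two hypotheses are therefore within total variation distance $0.1$. Solving the problem requires distance at least $1/3$. ∎

By Markov's inequality, the lemma applies whenever $\mathbb E|S_1\setminus S_0|\le\eta m/10$.

### B.1 Proof of Proposition 3.1

Let $N=\lfloor n^2/160\rfloor$ and $q=10n^2$. For a secret $z\in\mathbb Z_q$ and a vector $a\in\mathbb Z_q^N$, let $\mu_c$ be uniform on the $2N$ points $(j,i,a_j+iz)$ with $j\in[N]$ and $i\in\{0,1\}$. The task is to output a list of at most $n^2$ values that contains $z$.

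Under malicious noise, list all differences between third coordinates of the observed points. This succeeds whenever both points with some index $j$ occur. With probability $1-o(1)$, the first half of the stream contains at least $n/10$ distinct clean points. Each later point is then a clean partner of one of them with probability at least $n/(40N)$. The failure probability is at most $e^{-n^2/(80N)}+o(1)<1/3$.

Under adaptive noise with $m\le\eta N/5$, choose $a$ and $z$ uniformly, and delete every point whose index $j$ appeared earlier. The expected number of deletions is at most $m^2/(2N)\le\eta m/10$, so the budget suffices with probability at least $0.9$. The dataset left by these deletions is independent of $z$. Any learner therefore succeeds with probability at most $0.1+n^2/q=0.2$. ∎

### B.2 Proof of Theorem 5.2

Define the constants
$$
\gamma=\frac{1-\epsilon}8,\quad\kappa=\min\Big\{\gamma,\frac\eta{20}\Big\},\quad
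c=\Big\lceil\frac2\kappa\ln\frac{20}\gamma\Big\rceil,\quad
R=\Big\lceil\frac c\gamma\Big\rceil,\quad B=\Big\lceil\frac R\gamma\Big\rceil.
$$
Let $N=\lfloor n/(2c)\rfloor$ and $L=\lfloor\log_B(|\mathcal X|/n)\rfloor$, so that $NL=\Omega(n\log|\mathcal X|)$. We use *keys* $(j,z)\in[N]\times[B]^L$ and *entries* $(j,k,v)\in[N]\times[L]\times[B]$. There are at most $2NB^L\le|\mathcal X|$ such points, so they embed in $\mathcal X$.

Under hypothesis 0, the distribution $\mu_0$ is uniform on the entries. Under hypothesis 1, it is $\mu_T$ for some table $T\in[B]^{N\times L}$ with rows $T_j$. To sample from $\mu_T$, draw $(j,k)$ uniformly. Output the key $(j,T_j)$ with probability $\kappa$, and the entry $(j,k,T_{jk})$ otherwise.

**A test under malicious noise.** Let $K_j$ be the set of all $z$ such that $(j,z)$ occurs among the first $cN$ points. Define
$$
E=\{(j,k,z_k):\ |K_j|\le R,\ z\in K_j,\ k\in[L]\}.
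$$
We always have $\mu_0(E)\le R/B\le\gamma$.

Under $\mu_T$, the true key of a given row is missed with probability at most $e^{-\kappa c/2}\le\gamma/20$. So with probability at least $0.95$, at most $\gamma N$ true keys are missed. Also, at most $cN/R\le\gamma N$ rows have $|K_j|>R$. On this event, $\mu_T(E)\ge(1-\kappa)(1-2\gamma)\ge1-3\gamma$.

Given the past, each remaining point lies in $E$ with probability at most $(\gamma+\epsilon)/(1+\epsilon)$ under hypothesis 0, and at least $(1-3\gamma)/(1+\epsilon)$ under hypothesis 1. These values differ by at least $2\gamma$. The test compares the fraction of remaining points in $E$ with their midpoint. At least $n/2$ points remain, so by the Azuma–Hoeffding inequality its total error is at most $0.05+e^{-n\gamma^2}<1/3$.

**An adaptive attack.** Let $m\le\eta NL/10$. Draw $T$ uniformly and $S_1\sim\mu_T^m$. Form $S_0$ by making two kinds of changes:

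- Replace each key by a fresh uniform entry.
- Give a fresh uniform value to each entry whose position $(j,k)$ occurred in an earlier entry of $S_1$.

The values that remain come from distinct cells of $T$, so they are independent and uniform. Hence $S_0\sim\mu_0^m$. The expected number of changed points is at most $\kappa m+m^2/(2NL)\le\eta m/10$, and Lemma B.1 applies. ∎

### B.3 Proof of Theorem 5.5

We use the following result [16, 9]. For every fixed $\gamma>0$, the total variation distance between an unknown distribution on $k$ symbols and the uniform distribution can be estimated within $\gamma$, with probability $0.9$, from $O(k/\log k)$ i.i.d. samples.

Let $B=\lceil4/(1-\epsilon)\rceil$, and take the domain $[K]$ with $K=100BN^2$. Under hypothesis 0, $\mu_c$ is uniform on $[K]$. Under hypothesis 1, it is uniform on some subset of size $N$.

**A test under Huber noise.** Reduce all points modulo $BN$. Under hypothesis 0, the resulting distribution is within $\epsilon/(1+\epsilon)$ of uniform. Under hypothesis 1, its distance from uniform is at least $1/(1+\epsilon)-1/B$. The gap is at least $(1-\epsilon)/4$, so $O(N/\log N)$ samples suffice. We may therefore take $N=\Omega(n\log n)$.

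**An oblivious attack.** Let $m\le\eta N/20$ and $r=\lfloor\eta m\rfloor$. Under hypothesis 1, choose the subset uniformly and insert $r$ i.i.d. uniform points of $[K]$. Let $Y$ be the multiset of clean points whose value occurs more than once in the clean sample. Then $\mathbb E|Y|\le m^2/N\le\eta m/20$, so $|Y|\le r$ with probability at least $0.95$.

Under hypothesis 0, the adversary privately generates a multiset with the law of $Y$. If its size is at most $r$, the adversary inserts it together with $r-|Y|$ i.i.d. uniform points. Otherwise it inserts $r$ uniform points. Neither adversary looks at the clean data.

Both datasets have size $m+r$, and their laws are invariant under permutations of $[K]$. Each law is thus determined by the law of its list of multiplicities. Couple the two copies of $Y$ to be equal. The two lists then agree, unless $|Y|>r$ or a point drawn uniformly from $[K]$ collides with another point in its dataset. The total variation distance is at most $0.05+4m^2/K\le0.1$, so no learner solves the problem. ∎

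### B.4 The Uniformity Testing Bound in Section 6

Let $m\le\eta K/15$ with $\eta\le1$. Let $\mu_0$ be uniform on $[K]$, and let $\mu_1$ be uniform on a uniformly random half of $[K]$. Draw a uniformly random sequence $y_1,\dots,y_m$ of distinct symbols.

Under either hypothesis, the law of the sample is invariant under relabeling the symbols. We may therefore generate it by first drawing its pattern of equalities, and then assigning $y_i$ to the class of equal points whose first position is $i$. Each sample differs from $(y_1,\dots,y_m)$ only at repeated points. Hence
$$
\mathbb E|S_1\setminus S_0|\le\frac{m^2}{2K}+\frac{m^2}{K}\le\frac{\eta m}{10},
$$
and Lemma B.1 gives $m^*>\eta K/15$. ∎
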